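\documentclass[journal,a4paper,oneside,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ROP}{\mathcal{R}_{\mathrm{OP}}}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\done}{\mathrm{done}}
\newcommand{\mix}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Distributed Source Coding, Multiple Description Coding,
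and Source Coding with Side Information at Decoders
Are Each Complete for Finite-Alphabet Memoryless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper reduces every finite-alphabet memoryless network with per-letter costs to each of three source coding problems: distributed source coding with two encoders and decoder side information, multiple description coding with three descriptions, and source coding with side information at three decoders. The network may contain correlated sources, noisy channels, relays, and feedback. The constructed instances add only independent fair bits to the randomness of the network. Their distortion measures are purpose-built, and one decoder has several reproductions. We determine one section of their rate-distortion regions exactly. It is the same for all three instances, and its tangent cone at a vertex gives the region of the network. In this sense the three problems are equivalent to one another and to their unification with any number of terminals. It also follows that each problem has a fixed instance with no single-letter characterization using bounded auxiliary alphabets. The cases of two descriptions and of two decoders are not covered.
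\end{abstract}

\section{Introduction}

This paper compares three problems of multiterminal source coding. In distributed source coding, correlated sources are compressed separately for one decoder. In multiple description coding, one source is compressed into several codewords, and each decoder receives some of them. In source coding with side information at decoders, one codeword serves decoders that have different side information. We ask whether a solution of one of these problems would solve the others. All sources are stationary and memoryless, and all alphabets are finite.

The study of distributed source coding began with Slepian and Wolf \cite{SW73}, and that of its lossy version with Berger \cite{B78} and Tung \cite{T78}. We follow Jana and Blahut \cite{JB08} in allowing decoder side information and distortion measures that depend on all sources. K\"orner and Marton \cite{KM79} found that algebraic codes can beat independent random binning in this setting. The basic inner regions for multiple descriptions are due to El Gamal and Cover \cite{EC82} and Zhang and Berger \cite{ZB87}. Algebraic codes help when there are three or more descriptions \cite{SP18}. The third problem goes back to Wyner and Ziv \cite{WZ76} and Heegard and Berger \cite{HB85}; see also \cite{TCG11}. Exact regions are known in special cases, for which \cite{LOW26,ZB26} are recent references.

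Muramatsu \cite{M24} placed the three problems in one model with arbitrarily many encoders and decoders, and gave a multi-letter formula for its region. He showed that two \emph{extensions}, one of distributed source coding and one of multiple description coding, are equivalent. Each extension is the whole unified model, so that result does not compare the original problems. He also left open the existence of a single-letter region.

Reductions are known for noiseless networks with independent messages. Network coding reduces to index coding \cite{EEL15}, where the number of decoders grows with the network, and multiple-unicast problems reduce to two-unicast problems \cite{KATW18}. There are also undecidability and noncomputability results for entropy regions and capacities \cite{L22,Y25,GAUSS27}. We know of no earlier reduction of general memoryless networks to a source coding problem with a fixed number of terminals.

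Our results are the following.
\begin{itemize}
\item For every finite-alphabet memoryless network with per-letter costs, we construct three instances. One has two encoders and decoder side information, one has three descriptions, and one has three decoders. A section of each rate-distortion region is determined exactly in terms of the finite-length codes of the network (Theorem~\ref{thm:main}). One construction serves all source and channel probabilities.
\item The region of the network is read off from the tangent cone of this section (Corollary~\ref{cor:cone}). This is what we mean by calling a problem \emph{complete}. In particular, the three problems are equivalent to one another and to the finite-alphabet memoryless case of the model of \cite{M24}.
\item Each of the three problems has a fixed instance whose region has a planar section with a countably infinite set of extreme points. No single-letter formula with bounded auxiliary alphabets describes such a region (Corollary~\ref{cor:noformula}).
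\end{itemize}

The instances have large alphabets and specially designed distortion measures, and one of their decoders has several reproductions. We do not obtain the result for two descriptions, for two decoders, or for two encoders without side information. The reduction involves a tangent cone, so it transfers exact descriptions of regions but need not transfer numerical approximations.

The proof has three parts. First, a code for the network is written as an array that can be verified by local rules. Second, we show that two parties who convert many oblivious-transfer correlations into equally many, without communication and without loss of privacy, must in effect permute them. The permutation supplies the wiring of the array. Third, privacy is enforced in each source coding problem by rate constraints that have no slack.

Several ideas are borrowed. Tilings by local rules go back to Wang \cite{W61}, and Li \cite{L22} expressed periodic tilings by information constraints. Secure non-interactive conversion of correlations was studied by spectral and Fourier methods in \cite{ANPPPR22,AMN22}, under statistical security. We need a rigidity statement that tolerates $o(n)$ bits of leakage, and we derive it from the Friedgut--Kalai--Naor theorem \cite{FKN02}. Our two-encoder code uses the same linear map at both encoders, as in \cite{KM79}.

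Section~\ref{sec:def} fixes notation. Section~\ref{sec:main} states the main theorem and Section~\ref{sec:rev} applies it. Sections~\ref{sec:tile} and \ref{sec:rigid} contain the first two parts of the proof. The instances are defined in Section~\ref{sec:inst}, the converse is proved in Section~\ref{sec:conv}, and the codes are given in Section~\ref{sec:code}. Four auxiliary lemmas are in the Appendix.

\section{Definitions and Notations}
\label{sec:def}

Logarithms have base $2$, bit strings are added modulo $2$, and $\chi(\cdot)$ is the indicator of a statement. Inequalities between vectors are componentwise. From Section~\ref{sec:tile} on, the same symbol denotes a random letter and its sequence of length $n$. Inside entropies it always denotes the sequence.

Asymptotic statements refer to a sequence of joint distributions with $n\to\infty$. We write $\alpha\lesssim\beta$ for $\alpha\leq\beta+o(n)$. A property holds at \emph{almost all} positions if the expected number of exceptions is $o(n)$. For random strings of length $O(n)$ over a fixed alphabet, $U\approx U'$ means that they agree at almost all positions. Fano's inequality then gives $H(U|U')\lesssim0$ and $H(U'|U)\lesssim0$. Thus $U$ and $U'$ may be exchanged in any entropy or mutual information at a cost of $o(n)$, and we do so without comment.

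A \emph{copy of $U$ given $V$} is a random variable $\tilde U$ drawn from the conditional distribution of $U$ given $V$, conditionally independently of all variables defined before.

\section{Reduction of Memoryless Networks to Source Coding}
\label{sec:main}

\subsection{Source Coding Problems}

We use the model of \cite{M24} with a finite-alphabet memoryless source $(X_{\I},Y_{\J})$. Encoder $i\in\I$ maps $X_i^n$ to a codeword $M_i$. Decoder $j\in\J$ observes $Y_j^n$ and the codewords indexed by $\I_j\subset\I$, and outputs one or more reproductions. Reproduction $Z_k^n$ has a finite alphabet and a per-letter distortion measure $d_k(x_{\I},y_{\J},z_k)\in[0,\infty)$.

\begin{df}
A pair $(R,D)$ is \emph{achievable} if there are codes in which $M_i$ takes at most $2^{nR_i+o(n)}$ values and, for all $k$ and $\delta>0$, the $k$-th average distortion exceeds $D_k+\delta$ with probability tending to zero. The closure of the set of achievable pairs is $\ROP$.
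\end{df}

The same region results from constraints on the expected distortion, because distortions are bounded and a code can be repeated on independent blocks. We consider three kinds of instances:
\begin{itemize}
\item \emph{DSC}: two encoders and one decoder with side information;
\item \emph{MDC}: three encoders observing the same source, and no side information;
\item \emph{DSI}: one encoder and three decoders with side information.
\end{itemize}

\subsection{Memoryless Networks}

\begin{df}
A \emph{network} $\N$ consists of finite sets $\V$ of nodes, $\E$ of environment letters, $\U$ of modes, and $\K$ of cost indices, an alphabet $\Q=\{0,\ldots,q-1\}$ with $q\geq2$, and functions
\[
\alpha_v:\U\times\E\to\Q,\qquad
\beta_v:\U\times\E\times\Q^{\V}\to\Q,\qquad
c_k:\U\times\E\times\Q^{\V}\times\Q^{\V}\to[0,1]
\]
for $v\in\V$ and $k\in\K$.
\end{df}

Let $E_1,\ldots,E_w$ be independent with distribution $\mu$ on $\E$. A \emph{code} $C$ of length $w=w(C)$ fixes modes $u_1,\ldots,u_w$ and operates as follows. Node $v$ first observes $\alpha_v(u_l,E_l)$ for all $l$. At time $l$ it transmits $\xi_{v,l}\in\Q$, a function of these observations and of the symbols it received before time $l$. It then receives $\beta_v(u_l,E_l,\xi_{\V,l})$. After time $w$ it outputs $\zeta_{v,1},\ldots,\zeta_{v,w}\in\Q$, as a function of everything it has seen. The cost vector $\bar c(C)$ has entries
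\[
\bar c_k(C)\equiv\frac1w\sum_{l=1}^w\EE\, c_k(u_l,E_l,\xi_{\V,l},\zeta_{\V,l}).
\]

\begin{df}
The region $\R(\N,\mu)$ is the closure of the set of all $D$ such that $D\geq\bar c(C)$ for some code $C$. Let $\K_0\equiv\{0\}\cup\K$. The set $\cP(\N,\mu)\subset\mathbb{R}^{\K_0}$ consists of all vectors that dominate a convex combination of the points
\begin{equation}
(1,\mathbf 0)\qquad\text{and}\qquad
\bigl(1-q^{-2w(C)},\ q^{-2w(C)}\,\bar c(C)\bigr),
\label{eq:points}
\end{equation}
where $C$ ranges over all codes.
\end{df}

Concatenation of codes shows that $\R(\N,\mu)$ is convex. There are finitely many codes of each length, so the points (\ref{eq:points}) form a compact set and $\cP(\N,\mu)$ is closed.

\subsection{Main Theorem}

\begin{thm}
\label{thm:main}
For every network $\N$ and each of the kinds DSC, MDC, and DSI, there is an instance of that kind with the following properties.
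\begin{enumerate}
\item Its source and side-information letters are functions of a letter $E$ with distribution $\mu$ and of finitely many independent fair bits. These functions, the alphabets, and the distortion measures do not depend on $\mu$.
\item Its reproductions are of two sorts. \emph{Tasks} have $\{0,1\}$-valued distortion measures. \emph{Meters} are indexed by $\K_0$ and all belong to one decoder.
\item There is a rate vector $R^*$, each entry of which is a fixed integer or a fixed integer plus $H(E)$, such that for every $\mu$
\begin{equation}
\bigl\{D\in\mathbb{R}^{\K_0}:(R^*,\mathbf 0,D)\in\ROP\bigr\}=\cP(\N,\mu).
\label{eq:main}
\end{equation}
Here $\mathbf 0$ lists the distortion levels of the tasks and $D$ those of the meters.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The proof consists of three facts:
\begin{itemize}
\item the instances defined in Section~\ref{sec:inst} have properties 1) and 2);
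\item the inclusion $\subset$ in (\ref{eq:main}) holds, as shown in Section~\ref{sec:conv};
\item the inclusion $\supset$ holds, as shown in Section~\ref{sec:code}.
\end{itemize}
\end{IEEEproof}

\begin{cor}
\label{cor:cone}
For each of the three instances and every $\mu$,
\[
\R(\N,\mu)=\mathrm{cl}\bigl\{D\in\mathbb{R}^{\K}:
(R^*,\mathbf 0,1-\varepsilon,\varepsilon D)\in\ROP\text{ for some }\varepsilon>0\bigr\}.
\]
\end{cor}
\begin{IEEEproof}
If $D\geq\bar c(C)$, take $\varepsilon=q^{-2w(C)}$. Conversely, let $(1-\varepsilon,\varepsilon D)\in\cP(\N,\mu)$. This point dominates some $(1-\varepsilon',\varepsilon'\bar c)$, where $\varepsilon'\geq\varepsilon$ and $\bar c\geq\mathbf 0$ is a convex combination of cost vectors. Hence $D\geq\bar c$ and $D\in\R(\N,\mu)$.
\end{IEEEproof}

\section{Source and Channel Networks Revisited}
\label{sec:rev}

\begin{example}
\label{ex:source}
Every source coding problem of Section~\ref{sec:main}, with any number of terminals, is a network. The nodes are the encoders and decoders, $E=(X_{\I},Y_{\J})$, and $\alpha_v$ is the source or side information of $v$. Fix $q_0\geq2$ at least as large as every source alphabet. A mode is a subset $u\subset\I$. Encoders receive a constant, and decoder $j$ receives $(\xi_i\bmod q_0)_{i\in\I_j\cap u}$. We take $q$ large enough for $\Q$ to represent all observations, received tuples, and tuples of reproductions. The costs are $\chi(i\in u)$ for $i\in\I$ and the distortion measures scaled into $[0,1]$. Then $\R(\N,\mu)$ is the rate-distortion region up to a scaling of the coordinates.

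The kinds DSC, MDC, and DSI are themselves problems of this form. By Corollary~\ref{cor:cone}, each of them reduces to the other two, and the unified problem reduces to all three.
\end{example}

\begin{example}
Consider a discrete memoryless channel network, such as a relay, interference, broadcast, or two-way channel. Let $E$ contain a random function from channel inputs to channel outputs that realizes the transition probabilities. Let it also contain one uniform symbol for each message, from a sufficiently large alphabet. The mode specifies which messages have a symbol at the given time. Each message has two costs: the indicator that it has no symbol, and the indicator that its symbol is reproduced wrongly. The section of $\R(\N,\mu)$ on which the error costs vanish is an affine image of the capacity region under vanishing symbol error rate. So all these capacity regions also reduce to each of the three source coding problems.
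\end{example}

\begin{rem}
The side information of the DSC instance can be replaced by a third encoder that observes it and has enough rate to forward it. In the MDC and DSI instances, one reproduction per decoder can be arranged by replicating the decoder that carries the meters.
\end{rem}

What a single-letter characterization should mean was discussed by K\"orner \cite{K87}. We call a region \emph{single-letter} if it is definable, with real parameters, in the ordered field of real numbers with exponentiation. This covers every expression built from finitely many auxiliary variables on bounded alphabets, Markov conditions, inequalities between entropies and expectations, unions and intersections over distributions, convex hulls, and closures. It therefore covers every fixed multi-letter extension of such an expression. It does not cover auxiliary variables with unbounded alphabets, which are used in \cite{L23}.

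\begin{cor}
\label{cor:noformula}
Each of the kinds DSC, MDC, and DSI has an instance with rational probabilities and distortions whose region is not single-letter.
\end{cor}
\begin{IEEEproof}
Apply Example~\ref{ex:source} to point-to-point coding of a fair bit with $q_0=2$. Replace the rate cost and the Hamming cost by their mean. Every code has rational cost. By Shannon's rate-distortion theorem, the infimum of the costs is
\[
\tfrac12\min_{0\leq d\leq1/2}\,[1-h(d)+d]=1-\tfrac12\log3,
\]
where $h$ is the binary entropy function. This number is irrational.

The planar set $\cP(\N,\mu)$ is the convex hull of its extreme points plus the nonnegative quadrant, and its extreme points are among the points (\ref{eq:points}). If there were finitely many, the proof of Corollary~\ref{cor:cone} would show that some code attains the infimum. Hence the set of extreme points is countably infinite. If $\ROP$ were definable, this set would be definable by (\ref{eq:main}). But the real exponential field is o-minimal \cite{W96}, so its countable definable sets are finite.
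\end{IEEEproof}

\section{Verification of Codes by Tiles}
\label{sec:tile}

Let $S\equiv(E,r)$, where $r$ is a fair bit independent of $E$.

A \emph{tile system} is a finite set $\Omega$ of tiles. Each tile $\omega$ has a letter $s(\omega)\in\E\times\FF$, costs $\hat c_k(\omega)\in[0,1]$ for $k\in\K_0$, and $2p$ colored ports, namely $p$ \emph{heads} and $p$ \emph{tails}. Consider $n$ cells, each holding a source letter $S_t$ and a tile $\omega_t$. A \emph{wiring} $\Pi$ is a bijection from the $pn$ heads to the $pn$ tails. Cell $t$ is \emph{defective} if $s(\omega_t)\neq S_t$ or if one of its heads differs in color from the tail to which it is wired.

\begin{lem}
\label{lem:tile}
For every network $\N$ there is a tile system with the following properties for all $\mu$.
\begin{enumerate}
\item[(a)] Let $D$ be a convex combination of the points (\ref{eq:points}). For each $n$ there are a fixed wiring and a map from source sequences to tile sequences such that no cell is defective and $\frac1n\sum_t\hat c_k(\omega_t)\to D_k$ in probability for all $k\in\K_0$.
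\item[(b)] Let a wiring $\Pi$ and tiles $\omega$ be jointly distributed with the memoryless source $S$. Suppose that $I(\Pi;S)\lesssim0$, that almost all cells are non-defective, and that $\EE\sum_t\hat c_k(\omega_t)\lesssim nD_k$ for all $k\in\K_0$. Then $D\in\cP(\N,\mu)$.
\end{enumerate}
\end{lem}

\subsection{The Array of a Code}

The \emph{array} of a code of length $w$ has rows $0,\ldots,q^{2w}-1$ and columns $1,\ldots,w$. Each position carries a label
\[
(u,\ f,\ \delta_1,\delta_2,\ \kappa_1,\kappa_2,\ \gamma_0,\gamma_1,\gamma_2,\ \xi_{\V},\zeta_{\V}).
\]
In column $l$, the field $u$ is the mode $u_l$, and $f=\chi(l=w)$.

Row $j$ spells $j$ in base $q$. The $\delta_2$ fields hold the $w$ high digits and the $\delta_1$ fields the $w$ low digits, with column $1$ most significant in both. The bit $\kappa_i$ is the carry into the digit $\delta_i$ when $1$ is added to $j$. The carry out of it is $\kappa_i^+\equiv\kappa_i\chi(\delta_i=q-1)$. For $i=1,2$, the bit $\gamma_i$ is the value of $\kappa_i^+$ in column $1$ of the same row. Thus $\gamma_2$ marks the last row. The bit $\gamma_0$ marks row $0$.

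The fields $\xi_v$ and $\zeta_v$ in column $l$ are the symbols $\xi_{v,l}$ and $\zeta_{v,l}$ that node $v$ produces when its initial observations are the $\delta_2$ digits of the row and its received symbols are the $\delta_1$ digits. Rows that share the $\delta_2$ digits and the first $l-1$ of the $\delta_1$ digits are consecutive. Causality is therefore equivalent to the following condition: $\xi_v$ does not change from a position to the one in the next row unless $\kappa_1^+=1$ at the former.

\subsection{The Tiles}

Let $\cL$ consist of all labels of the above format and one \emph{idle} label. A \emph{base} label is one with $\gamma_2=1$. A \emph{state} consists of a label, a source letter $(e,r)$, two bits $r_1,r_2$, data $(\hat e,\hat\xi_{\V},\hat\zeta_{\V})\in\E\times\Q^{\V}\times\Q^{\V}$, and bits $\sel_v,\done_v$ for $v\in\V$.

A tile contains three states: its own, that of its $\tau$-neighbor (the next row), and that of its $\sigma$-neighbor (the preceding column). Fields of the neighbors carry superscripts $\tau$ and $\sigma$. The \emph{label rules} require that the three labels be all idle, or all non-idle with
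\begin{itemize}
\item[(L1)] $u^\tau=u$, $f^\tau=f$, $\gamma_0^\tau=\gamma_2$, and $\delta_i^\tau=\delta_i+\kappa_i\bmod q$;
\item[(L2)] $\xi_{\V}^\tau=\xi_{\V}$ if $\kappa_1^+=0$;
\item[(L3)] $\gamma_i^\sigma=\gamma_i$ and $\gamma_2\leq\kappa_2^+$;
\item[(L4)] $(\kappa_1,\kappa_2)=(1,\gamma_1)$ if $f=1$; $\kappa_i^+=\kappa_i^\sigma$ if $f^\sigma=0$; and $\kappa_i^+=\gamma_i$ if $f^\sigma=1$,
\end{itemize}
for $i=1,2$. Non-idle tiles also obey the \emph{data rules}, for all $v\in\V$:
\begin{itemize}
\item[(D1)] if $\gamma_2=0$, the $\tau$-neighbor has the same data, and $\done_v^\tau=\max\{\done_v,\sel_v^\tau\}$;
\item[(D2)] if $\gamma_0=1$, then $\done_v=\sel_v$; if $\gamma_2=1$, then $\done_v=1$ and $\hat e=e$;
\item[(D3)] $\sel_v^\sigma=\sel_v$, and if $\sel_v=1$, then
$(\delta_2,\delta_1,\xi_v,\zeta_v)=(\alpha_v(u,\hat e),\beta_v(u,\hat e,\hat\xi_{\V}),\hat\xi_v,\hat\zeta_v)$.
\end{itemize}
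Every tile obeys
\begin{equation}
r_1=r^\tau,\qquad r_2=r^\sigma,\qquad r_2^\tau=r_1^\sigma.
\label{eq:comm}
\end{equation}

There are $p=2+|\cL|$ heads and as many tails. For $i=1,2$, tail $i$ is colored by the pair consisting of $i$ and the tile's own state. Head $1$ is colored by $1$ and the state of the $\tau$-neighbor, and head $2$ by $2$ and the state of the $\sigma$-neighbor. The other tails have fixed colors, one for each element of $\cL$. Head $3$ is colored by the tile's own label, and the remaining heads have arbitrary colors in $\cL$.

Finally, $s(\omega)\equiv(e,r)$. If the tile's own label is a base label, then $\hat c_0\equiv0$ and $\hat c_k\equiv c_k(u,e,\hat\xi_{\V},\hat\zeta_{\V})$ for $k\in\K$. Otherwise $\hat c_0\equiv1$ and $\hat c_k\equiv0$ for $k\in\K$.

\subsection{Proof of Lemma~\ref{lem:tile}(a)}

For each code with weight $\theta$ and length $w$, lay out $\lfloor\theta n/(wq^{2w})\rfloor$ disjoint copies of its array on the cells, and close each copy into a torus. The remaining cells are idle and are their own neighbors. Wire heads $1$ and $2$ to the neighbors. Wire the other heads of a cell to its own fixed-color tails, with head $3$ going to the tail that shows its label.

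Given $S$, run each code on the environment letters in the last row of its array. Write the data of time $l$ throughout column $l$. Set $\sel_v=1$ exactly in the row that spells what node $v$ has seen, and $\done_v=1$ exactly from that row on. Define $r_1$ and $r_2$ by the first two equations of (\ref{eq:comm}). All rules then hold, and the costs converge by the law of large numbers.
\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:tile}(b)}

\emph{Structure determined by the wiring.}
Set $\tau t=t'$ if head $1$ of $t$ is wired to tail $1$ of $t'$, and extend this partial injection to a permutation by a fixed rule. Define $\sigma$ from port $2$ in the same way. Let $\ell_t$ be the color of the tail wired to head $3$ of $t$ if that tail has a fixed color, and the idle label otherwise. Then $(\tau,\sigma,\ell)$ is a function of $\Pi$. A non-defective cell $t$ has label $\ell_t$, and its tile contains the true states of $\tau t$ and $\sigma t$.

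By (\ref{eq:comm}), the source bits $r$ at $\sigma\tau t$ and $\tau\sigma t$ agree for almost all $t$. Since $H(r|\Pi)\gtrsim n$, Lemma~\ref{lem:agree} gives $\sigma\tau t=\tau\sigma t$ for almost all $t$. Call $t$ \emph{bad} if this identity fails or if $(\ell_t,\ell_{\tau t},\ell_{\sigma t})$ violates the label rules. Almost all cells are not bad.

\emph{Frames.}
A \emph{base cell} is a cell $t$ for which $\ell_t$ is a base label. A \emph{frame} is a family of cells $t_{j,l}$, with $0\leq j<q^{2w}$ and $1\leq l\leq w$, such that:
\begin{itemize}
\item $\tau t_{j,l}=t_{j+1,l}$ and $\sigma t_{j,l}=t_{j,l-1}$ whenever the indices are in range;
\item the labels $\ell$ of these cells form the array of a code;
\item the image under $\sigma$ of the last cell of column $1$ has $f=1$.
\end{itemize}
The last row of a frame is a stretch of a $\sigma$-cycle that runs from one cell with $f=1$ up to the next. So its cells are distinct, and the last rows of different frames are disjoint. Each cell of a frame reaches the last row at its first visit to a base cell under $\tau$. Hence a frame has $wq^{2w}$ distinct cells, and different frames are disjoint.

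\emph{Most base cells lie in small frames.}
Fix an integer $B$. For a base cell $t$, let $\lambda\geq1$ be least such that $\tau^{-\lambda}t$ is a base cell. These numbers sum to at most $n$, so at most $n/B$ base cells have $\lambda>B$. For almost all $t$, there is no bad cell within distance $2B$ of $t$ in the graph generated by $\tau$ and $\sigma$. We claim that a base cell with $\lambda\leq B$ and no such bad cell lies in a frame with $\lambda$ rows.

Consider the cells $\tau^{-j}\sigma^ct$ for $0\leq j\leq\lambda$ and $|c|\leq\lambda$. They are non-idle, and $\sigma$ increases $c$ by one because $\tau$ and $\sigma$ commute on them. The field $f$ depends only on $c$. By (L3), $\gamma_2=1$ exactly when $j\in\{0,\lambda\}$, and in these two rows $\delta_2=q-1$ and $\kappa_2^+=1$.

Let $n_c$ and $n_c^+$ count the indices $j\in\{1,\ldots,\lambda\}$ at which $\kappa_2=1$ and $\kappa_2^+=1$, respectively, in column $c$. The digit $\delta_2$ returns to its initial value, so $n_c=qn_c^+$. Also $n_c^+\geq1$ and $n_c\leq\lambda$, and $n_{c+1}=n_c^+$ if column $c+1$ has $f=0$. Since $q^\lambda>\lambda$, no $\lambda$ consecutive columns all have $f=0$.

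There are therefore a largest $c'\leq0$ and a smallest $c''\geq1$ with $f=1$. Put $w=c''-c'$. On columns $c',\ldots,c''-1$, rules (L1) and (L4) say that the $2w$-digit number increases by one modulo $q^{2w}$ from each row to the next. They also say that $\gamma_2=1$ exactly when this number is maximal. Hence $\lambda=q^{2w}$. By (L2), the rows $j=\lambda-1,\ldots,0$ form the array of a code. This proves the claim.

\emph{Costs.}
Let $F$ range over the frames with at most $B$ rows, and let $C_F$ and $w_F$ be their codes and lengths. This family is a function of $\Pi$. We have shown that
\begin{equation}
\sum_Fw_Fq^{2w_F}\leq n,\qquad
\EE\sum_t\hat c_0(\omega_t)\gtrsim n-\EE\sum_Fw_F-\frac nB.
\label{eq:count}
\end{equation}
For $k\in\K$, let $G_k(\Pi,S)$ be the total $k$-th cost incurred when each $C_F$ is run on the environment letters in the last row of $F$.

Suppose that $F$ has no defective cell. By (D1) and (D2), its data are constant in each column and contain the true environment letter of the last row. By the same rules and (D3), every node has $\sel_v=1$ throughout some row. Then (D3) and induction on $l$ show that the data are exactly the run of $C_F$. A defective cell spoils at most one frame, so $\EE\sum_t\hat c_k(\omega_t)\gtrsim\EE G_k(\Pi,S)$.

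Changing one source letter changes $G_k$ by at most $B$. By Lemma~\ref{lem:marton}, we may replace $S$ by a memoryless sequence independent of $\Pi$ at a cost of $o(n)$. Therefore
\begin{equation}
\EE\sum_t\hat c_k(\omega_t)\gtrsim\EE\sum_Fw_F\,\bar c_k(C_F).
\label{eq:cost}
\end{equation}
Give the point (\ref{eq:points}) of $C_F$ the weight $w_Fq^{2w_F}/n$, give the remaining weight to $(1,\mathbf 0)$, and take expectations. By (\ref{eq:count}) and (\ref{eq:cost}), the vector $D+(1/B,\mathbf 0)$ is within $o(1)$ of $\cP(\N,\mu)$. Let $n\to\infty$ and then $B\to\infty$.
\hfill\IEEEQED

\begin{rem}
The frames used above have bounded size. This is why $o(n)$ defects and $o(n)$ bits of dependence are harmless. We do not need to know whether $o(n)$ bits of extra communication can enlarge the region of a network.
\end{rem}

\section{Rigidity of Oblivious-Transfer Correlations}
\label{sec:rigid}

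We now express colors as lengths of bit strings. For each color $c$ choose integers $0<\rho_c<\rho'_c$, so that the pairs are distinct and $\rho_c^2+\rho_c'^2$ does not depend on $c$. Such pairs are obtained by scaling rational points of the unit circle. All the chosen integers are then distinct. Let $L$ be an integer larger than all of them.

Replace each port by four \emph{pins}. If the port has color $c$, its pins have the \emph{sizes}
\[
L+\rho_c,\qquad L-\rho_c,\qquad L+\rho'_c,\qquad L-\rho'_c.
\]
A size determines both the color and the position of the pin in its port. The sum of the four sizes and the sum of their squares do not depend on the color.

A cell has $g\equiv4p$ tail pins and $g$ head pins. Let $\nu\equiv2Lg$. A \emph{tail vector} is an element of $\FF^\nu$, divided into one block of $2L$ digits for each tail pin. Given the tile, the first $m$ digits in the block of a pin of size $m$ are \emph{active}. \emph{Head vectors} are defined in the same way. Exactly $\nu/2$ digits of a vector are active. We use the following notation.
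\begin{itemize}
\item $a^+$ is $a$ with the inactive digits set to zero, and $a^-\equiv a+a^+$.
\item For a tail vector $a$ and a head vector $a'$, the string $\mix{a}{a'}\in\FF^\nu$ lists the inactive digits of $a$ and then the active digits of $a'$.
\item For $x\in\FF^g$, the product $xa$ multiplies the block of each pin by the corresponding bit of $x$.
\end{itemize}

In an oblivious-transfer correlation, one party holds $(a,b)$ and the other holds $(x,xa+b)$. The next definition describes an approximate private conversion of such correlations on the tails into such correlations on the heads.

\begin{df}
Consider the memoryless source $S$, a finite random variable $\Theta$, and random sequences of $n$ tiles $\omega$, tail vectors $a,b$, head vectors $a',b'$, and elements $x,x'$ of $\FF^g$. Let
\[
y\equiv xa+b,\qquad y'\equiv x'a'+b',\qquad A\equiv(\Theta,S,\omega,a,b,a',b').
\]
These variables are \emph{admissible} if
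\begin{gather}
s(\omega)\approx S,\qquad I(S;\Theta,a,b)\lesssim0,\label{eq:A1}\\
H(x|A)\gtrsim gn,\qquad H(x'|A)\gtrsim gn,\label{eq:A2}\\
I(x',y';A\,|\,\Theta,x,y)\lesssim0,\label{eq:A3}\\
H(a'^+|\,\Theta,\omega,a^-,x,y)\gtrsim\nu n/2.\label{eq:A4}
\end{gather}
\end{df}

\begin{thm}
\label{thm:rigid}
If the variables are admissible, then on an extension of the probability space there is a wiring $\Pi$ such that $I(\Pi;S)\lesssim0$ and almost all cells are non-defective.
\end{thm}
\begin{IEEEproof}
By (\ref{eq:A2}) and Lemma~\ref{lem:marton}, there is a string $x^*\approx x$ that is uniform and independent of $A$. Replacing $x$ by $x^*$ and recomputing $y$ preserves admissibility. So we assume that $x$ is uniform and independent of $A$. The index $i$ ranges over the $gn$ tail pins and $h$ over the $gn$ head pins. Their sizes are $m_i$ and $m'_h$.

\emph{Step 1: a contraction inequality.}
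Let $\eta\in\FF^{gn}$ be generated from $\omega$ and fresh randomness, and put $\tilde x\equiv x+\eta$. Draw $\tilde x'$, with fresh randomness, from the conditional distribution of $x'$ given $(A,x)$, evaluated at $(A,\tilde x)$. Then $(A,\tilde x,\tilde x')$ has the same distribution as $(A,x,x')$. Put $\tilde y\equiv\tilde xa+b$ and $\tilde y'\equiv\tilde x'a'+b'$. We claim that
\begin{equation}
\EE\sum_hm'_h\,\chi(x'_h\neq\tilde x'_h)\lesssim\EE\sum_im_i\eta_i.
\label{eq:contract}
\end{equation}
Let $J_0\equiv(\Theta,\omega,a^-,x,y)$ and $J\equiv(x',y',\eta,\tilde y,\tilde x',\tilde y')$. Expand $I(A;J|J_0)$ by the chain rule into four terms.
\begin{itemize}
\item The term for $(x',y')$ is $o(n)$ by (\ref{eq:A3}), because $\omega$ and $a^-$ are functions of $A$.
\item The term for $\eta$ is zero.
\item The term for $\tilde y=y+\eta a$ is at most $\EE\sum_im_i\eta_i$, because $y$, $\eta$, $\omega$, and $a^-$ are given.
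\item The term for $(\tilde x',\tilde y')$ is at most
$I(A,x,x',\eta;\tilde x',\tilde y'|\Theta,\tilde x,\tilde y)=I(A;\tilde x',\tilde y'|\Theta,\tilde x,\tilde y)$, which is $o(n)$ by (\ref{eq:A3}).
\end{itemize}
On the other hand, $a'_h=y'_h+\tilde y'_h$ whenever $x'_h\neq\tilde x'_h$. So $H(a'^+|J_0,J)$ is at most $\nu n/2$ minus the left side of (\ref{eq:contract}). By (\ref{eq:A4}), that left side is at most $I(a'^+;J|J_0)+o(n)$. This proves the claim.

\emph{Step 2: each bit of $x'$ copies a bit of $x$.}
Let the bits $\eta_i$ be independent and equal to $1$ with probability $1/4$. For fixed $A$, consider the function $F_h(x)\equiv\EE[(-1)^{x'_h}|A,x]$. Let $W_{h,j}$ be the sum of its squared Fourier coefficients of degree $j$, and put $\epsilon_h\equiv1-W_{h,1}$. Since $\sum_jW_{h,j}\leq1$,
\[
\Pr(x'_h\neq\tilde x'_h|A)=\frac12-\frac12\sum_j2^{-j}W_{h,j}
\geq\frac14-\frac{W_{h,0}}2+\frac{\epsilon_h}8.
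\]
By (\ref{eq:A2}) and Pinsker's inequality, $\EE\sum_hW_{h,0}\lesssim0$. Since $\sum_hm'_h=\sum_im_i$, inequality (\ref{eq:contract}) gives $\EE\sum_h\epsilon_h\lesssim0$.

Let $F_h^*$ be the sign of $F_h$, with value $1$ at zeros. The squared $L^2$ distance from $F_h$ to $F_h^*$ is at most $1-\|F_h\|^2\leq\epsilon_h$. The squared distance from $F_h$ to its degree-one part is also at most $\epsilon_h$. So $F_h^*$ has degree-one weight at least $1-4\epsilon_h$. Moreover, $(-1)^{x'_h}\neq F^*_h(x)$ with conditional probability at most $\epsilon_h$. Lemma~\ref{lem:fkn} now gives a tail pin $\pi(h)$ and a bit $o_h$, both functions of $A$, such that
\begin{equation}
x'_h=x_{\pi(h)}+o_h\quad\text{for almost all }h.
\label{eq:dict}
\end{equation}
It follows that $gn\lesssim H(x'|A)\lesssim\EE|\mathrm{Im}\,\pi|$. After changing $o(n)$ of its values on average, we may assume that $\pi$ is a bijection.

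\emph{Step 3: $\pi$ preserves sizes.}
For a size $m$, take $\eta_i\equiv\chi(m_i=m)$. Relation (\ref{eq:dict}) holds for $(\tilde x,\tilde x')$ as well. So (\ref{eq:contract}) becomes
\[
\Delta_m\equiv\EE\sum_{h:\,m_{\pi(h)}=m}(m'_h-m)\lesssim0.
\]
The finitely many numbers $\Delta_m$ sum to zero, so each is $o(n)$ in absolute value. Since $\sum_hm_h'^2=\sum_im_i^2$,
\[
\EE\sum_h(m'_h-m_{\pi(h)})^2=-2\sum_mm\Delta_m=o(n).
\]
Thus $m'_h=m_{\pi(h)}$ for almost all $h$.

\emph{Step 4: removing the dependence on $S$.}
Let $G\equiv(\Theta,a,b)$. Since $x$ is independent of $A$, condition (\ref{eq:A3}) gives
\[
I(x,x';A|G)=I(x';A|G,x)\leq I(x';A|\Theta,x,y)\lesssim0.
\]
Let $\hat A$ be a copy of $A$ given $(G,x,x')$, and let $(\hat\pi,\hat o)$ be computed from $\hat A$ as $(\pi,o)$ is from $A$. By (\ref{eq:A1}) and conditional independence,
\begin{align*}
I(\hat A;S)&\leq I(G;S)+I(x,x';A|G)\lesssim0,\\
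I(x;A,\hat A)&\leq I(x;G)+2I(x,x';A|G)\lesssim0.
\end{align*}
Relation (\ref{eq:dict}) also holds for $(\hat\pi,\hat o)$. Hence $x_{\pi(h)}+x_{\hat\pi(h)}=o_h+\hat o_h$ for almost all $h$, and Lemma~\ref{lem:agree} gives $\hat\pi(h)=\pi(h)$ for almost all $h$.

By Step 3, $\hat\pi$ sends the first pin of almost every head to the first pin of a tail of the same color. Wire a head to a tail whenever $\hat\pi$ matches their first pins, and complete this to a bijection $\Pi$ by a fixed rule. Then $\Pi$ is a function of $\hat A$ and has the required properties.
\end{IEEEproof}

\section{The Three Instances}
\label{sec:inst}

Fix the tile system of Lemma~\ref{lem:tile}. We describe one letter of each instance. It contains $S=(E,r)$, so $H(S)=H(E)+1$. All other components introduced below are independent uniform bit strings, independent of $S$. As before, $y\equiv xa+b$. In rates, $H(S)$ denotes the entropy of one letter, and we write $H_S$ for it from now on.

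A task is specified by a requirement on the reproduction letter. Its distortion is $0$ if the requirement is met and $1$ otherwise.

A \emph{tag list} over a finite set is a family $\Gamma$ of fair bits $\Gamma(z)$, one for each element $z$ of the set. A \emph{tagged value} is a pair consisting of an element $z$ and a bit. It is \emph{valid} if the bit equals $\Gamma(z)$. In each instance one tag list is \emph{metered}, and each of its indices $z$ contains a tile $\omega(z)$. For $k\in\K_0$, meter $k$ outputs a tagged value of the metered list and has distortion
\begin{equation}
\hat c_k(\omega(z))+2\chi(\text{the tagged value is not valid}).
\label{eq:meter}
\end{equation}

\subsection{Distributed Source Coding}

Let $a,b,\dot a,P_a$ be tail vectors, let $T_a,T_b,T_y,Q_a$ be head vectors, and let $x,T_x,Q_x,P_x\in\FF^g$. The metered list $\Gamma_1$ is indexed by $z_1=(\omega,\hat a,\bar a,\bar b)\in\Omega\times\FF^{3\nu}$. The list $\Gamma_2$ is indexed by $z_2=(\bar x,\bar y)\in\FF^{g+\nu}$. Define
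\begin{align*}
X_1&\equiv(S,a,b,\dot a,T_a,T_b,Q_x,P_x,\Gamma_1),&R_1^*&\equiv H_S+\tfrac52\nu+g+1,\\
X_2&\equiv(x,y,T_x,T_y,Q_a,P_a,\Gamma_2),&R_2^*&\equiv2\nu+g+1,\\
Y&\equiv(T_a+Q_a,\ T_x+Q_x).
\end{align*}
The task of the decoder is to output valid tagged values $z_1,z_2$ and strings $p_a,p_x$ such that
\begin{gather}
s(\omega)=S,\qquad\hat a=a^-,\qquad p_a=P_a+a^++\dot a^-,\qquad p_x=P_x+x,\label{eq:dsc1}\\
\bar y+T_y=x'a'+b',\label{eq:dsc2}
\end{gather}
where
\begin{equation}
a'\equiv\bar a+T_a^+,\qquad b'\equiv\bar b+T_b,\qquad x'\equiv\bar x+T_x.
\label{eq:dsc3}
\end{equation}

\subsection{Multiple Description Coding}

Let $a,b$ be tail vectors, $T_a\in\FF^\nu$, and $x,T_x\in\FF^g$. Put
\[
X_0\equiv(S,a,b,x,T_a,T_x),\qquad V_1\equiv(S,a,b,T_x),\qquad V_2\equiv(x,y,T_a),\qquad V_3\equiv S.
\]
The source is $(X_0,\Gamma_1,\Gamma_2,\Gamma_3)$. The lists are indexed by
\[
z_1=(\omega,a',b')\in\Omega\times\FF^{2\nu},\qquad
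z_2=(x',\hat y)\in\FF^{g+\nu},\qquad
z_3=(\hat\omega,\bar a,\bar x)\in\Omega\times\FF^{\nu+g}.
\]
The rates are
\[
R_1^*\equiv H_S+2\nu+g+1,\qquad R_2^*\equiv2\nu+g+1,\qquad R_3^*\equiv H_S+\nu+g+1.
\]
Decoders are named by the descriptions they receive. Decoder $\{j\}$ must output $V_j$ and a valid tagged value of $\Gamma_j$. Decoders $\{1,3\}$ and $\{2,3\}$ must output $X_0$. Decoder $\{1,2,3\}$ must output valid tagged values $z_1,z_2,z_3$ with
\begin{equation}
s(\omega)=S,\quad\hat\omega=\omega,\quad\hat y=x'a'+b',\quad
\bar a=T_a+\mix{a}{a'},\quad\bar x=T_x+x'.
\label{eq:mdc}
\end{equation}
The list $\Gamma_1$ is metered, and the meters belong to decoder $\{1\}$.

\subsection{Source Coding with Side Information at Decoders}

Let $a,b$ be tail vectors, $a',b'$ head vectors, $x,x'\in\FF^g$, and $T\in\FF^{2\nu}$. Put $y'\equiv x'a'+b'$, $K\equiv(a,b)$, and $K'\equiv(a',b')$. For a tile $\omega$, let $K_\omega\equiv(\mix{a}{a'},\mix{b}{b'})$. The source is $(X_0,\Gamma)$, where $X_0\equiv(S,T,K,K',x,x')$ and the metered list $\Gamma$ is indexed by $\Omega$. The rate is $R^*\equiv4\nu+g+1$.
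\begin{itemize}
\item Decoder 1 has side information $(S,T)$ and must output $(K,K')$.
\item Decoder 2 has side information $(x,y)$ and must output $(x',y')$.
\item Decoder 3 has side information $(S,x')$. It must output $x$, a valid tagged tile $\omega$ with $s(\omega)=S$, and $T+K_\omega$. It also carries the meters.
\end{itemize}

\section{Proof of Converse}
\label{sec:conv}

Let $(R^*,\mathbf 0,D)\in\ROP$. A diagonal argument gives a sequence of codes with $H(M_i)\lesssim nR_i^*$, in which every task is met at almost all letters and meter $k$ has expected average distortion at most $D_k+o(1)$. For each instance we establish two facts.
\begin{itemize}
\item[(i)] The equality case of Lemma~\ref{lem:guess} holds for variables $(J_0,J)$ that determine the meter outputs. At each letter, the set $\G$ contains exactly one position of the metered list, namely the tagged value output for the task.
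\item[(ii)] There are admissible variables whose tile sequence has the same distribution as the tile sequence $\omega$ in those tagged values.
\end{itemize}
These facts complete the proof. Indeed, let $N_k$ be the expected number of letters at which meter $k$ names a different index from the task. By (i), the meter outputs at least $N_k/2-o(n)$ invalid values on average. Since $\hat c_k\in[0,1]$, definition (\ref{eq:meter}) gives
\[
nD_k\gtrsim\EE\sum_t\hat c_k(\omega_t)-N_k+2\cdot\frac{N_k}2=\EE\sum_t\hat c_k(\omega_t).
\]
Then (ii), Theorem~\ref{thm:rigid}, and Lemma~\ref{lem:tile}(b) give $D\in\cP(\N,\mu)$.

\subsection{Distributed Source Coding}

\emph{The rates have no slack.}
The string $U_1\equiv(a,\dot a,T_b,P_x,\Gamma_1)$ is uniform given $J_0\equiv(X_2,Y,S)$. From $(X_2,Y,M_1)$ one computes $T_a$ and the decoder's output. At every letter where the task is met, (\ref{eq:dsc1})--(\ref{eq:dsc3}) then reveal $S$, $a$, the inactive digits of $\dot a$, $P_x$, $T_b$, and one tag. Apart from $S$, these are $R_1^*-H_S$ bits of $U_1$. By Lemma~\ref{lem:guess},
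\[
nR_1^*\gtrsim I(M_1;X_2,Y)+I(M_1;S|X_2,Y)+I(M_1;U_1|J_0)
\gtrsim I(M_1;X_2,Y)+nR_1^*.
\]
This proves (i).

Similarly, $U_2\equiv(x,T_y,P_a,\Gamma_2)$ is uniform given $(X_1,Y)$. From $(X_1,Y,M_2)$ one computes $T_x$ and the decoder's output, and obtains $x$, $P_a$, $T_y$, and one tag. These are $R_2^*$ bits per letter, so the equality case of Lemma~\ref{lem:guess} holds for $U_2$ as well. We conclude that
\begin{equation}
I(M_1;X_2,Y)\lesssim0,\qquad I(M_2;X_1,Y)\lesssim0.
\label{eq:secret}
\end{equation}

\emph{Each tagged value depends on one codeword only.}
The side information $Y$ is independent of $X_1$, so (\ref{eq:secret}) gives $I(M_2,Y;X_1)\lesssim0$. Let $\tilde J$ be a copy of $(M_2,Y)$ given $X_1$. Then $I(\tilde J;X_1,X_2,Y)\lesssim0$. The equality case of Lemma~\ref{lem:guess} for $U_1$ therefore persists with $J=(M_1,\tilde J)$.

When run on $(M_1,\tilde J)$, the decoder outputs tagged values $\tilde z_1$ of $\Gamma_1$ that are almost all valid. Lemma~\ref{lem:guess} forces $\tilde z_1\approx z_1$. Hence
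\[
H(z_1|M_1)\leq H(z_1|M_1,\tilde J)+I(\tilde J;X_1,X_2,Y)\lesssim0.
\]
Since $Y$ is also independent of $X_2$, the same argument gives $H(z_2|M_2)\lesssim0$.

\emph{Admissibility.}
Let $\Theta$ be constant and define $a',b',x'$ by (\ref{eq:dsc3}). We have just shown that $H(A|X_1)\lesssim0$. By (\ref{eq:dsc2}), $y'\approx\bar y+T_y$, so $H(x',y'|X_2)\lesssim0$.

Condition (\ref{eq:A1}) is immediate. The first part of (\ref{eq:A2}) holds because $x$ is independent of $X_1$. Condition (\ref{eq:A3}) holds because $I(X_1;X_2|x,y)=0$.

The string $T_x$ is independent of $X_1$ and is a function of $(X_1,Y)$. So (\ref{eq:secret}) gives
\[
H(x'|A)\gtrsim H(x'|X_1,M_2)\gtrsim H(T_x|X_1,M_2)\gtrsim gn.
\]
In the same way, $H(T_a|X_2,M_1,z_1)\gtrsim\nu n$. Only $\nu n/2$ digits of $T_a$ are inactive, and $z_1$ contains $\omega$, $\bar a$, and $\hat a\approx a^-$. Therefore
\[
H(a'^+|\omega,a^-,x,y)\gtrsim H(T_a^+|X_2,M_1,z_1)\gtrsim\nu n/2.
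\]
This proves (ii).
\hfill\IEEEQED

\subsection{Multiple Description Coding}

Let $z_j$ be the output of decoder $\{j\}$, and let $\Gamma\equiv(\Gamma_1,\Gamma_2,\Gamma_3)$.

\emph{The rates have no slack.}
Let $j\in\{1,2\}$. The rate $R_j^*$ exceeds the per-letter entropy of $V_j$ by one, so
\begin{equation}
H(M_j|V_j)\lesssim n.
\label{eq:m1}
\end{equation}
Descriptions 1 and 3 each reproduce $S$, so $H(M_j|S)+H(M_3|S)\lesssim(3\nu+2g+2)n$. On the other hand, decoder $\{j,3\}$ reproduces $X_0$, and $(M_j,M_3)$ yields two valid tags at almost all letters. By Lemma~\ref{lem:guess},
\[
H(M_j,M_3|S)=I(M_j,M_3;X_0|S)+H(M_j,M_3|X_0)\gtrsim(3\nu+2g)n+2n.
\]
It follows that
\begin{equation}
I(M_j;M_3|S)\lesssim0,\qquad H(M_j,M_3|X_0)\lesssim2n.
\label{eq:m2}
\end{equation}
By (\ref{eq:m1}) and (\ref{eq:m2}), $I(\Gamma;M_1,M_2,M_3|X_0)\lesssim3n$. This is the equality case of Lemma~\ref{lem:guess} for the three tags $z_1,z_2,z_3$, which proves (i). It also forces the values output by decoder $\{1,2,3\}$ to agree with $z_1,z_2,z_3$ at almost all letters. Hence $z_1,z_2,z_3$ satisfy (\ref{eq:mdc}) at almost all letters.

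\emph{Admissibility.}
Lemma~\ref{lem:guess} gives $H(M_1,M_2|X_0)\gtrsim2n$. Together with (\ref{eq:m1}), this yields
\[
I(M_1;X_0,M_2|V_1)\lesssim0,\qquad I(M_2;X_0,M_1|V_2)\lesssim0.
\]
By the chain rule, for any function $C$ of $X_0$,
\begin{equation}
I(V_1,M_1;V_2,M_2|C)\lesssim I(V_1;V_2|C).
\label{eq:m3}
\end{equation}
The right side is zero for $C=(x,y)$ and for $C=(S,a,b)$.

Let $\Theta$ be constant, and take $(\omega,a',b')$ from $z_1$ and $x'$ from $z_2$. Then $A$ is a function of $(V_1,M_1)$, and $y'\approx\hat y$. Condition (\ref{eq:A1}) is immediate, and (\ref{eq:m3}) with $C=(x,y)$ gives (\ref{eq:A3}).

With $C=(S,a,b)$, it gives $H(x|A)\gtrsim gn$ and $H(x'|A)\gtrsim H(x'|S,a,b)$. By (\ref{eq:m2}), $I(V_j;M_3|S)\lesssim0$ for $j=1,2$. Since $M_3$ determines $z_3$, relations (\ref{eq:mdc}) give
\begin{align*}
H(x'|S,a,b)&\gtrsim H(T_x|S,a,b,M_3)\gtrsim gn,\\
H(\mix{a}{a'}|\omega,x,y)&\gtrsim H(T_a|S,x,y,M_3)\gtrsim\nu n.
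\end{align*}
The first line completes (\ref{eq:A2}). The second gives (\ref{eq:A4}), because $H(a^-|\omega)\leq\nu n/2$. This proves (ii).
\hfill\IEEEQED

\subsection{Source Coding with Side Information at Decoders}

\emph{The rate has no slack.}
Let $M$ be the codeword. The tasks give
\begin{equation}
H(K,K'|M,S,T)\lesssim0,\qquad H(x',y'|M,x,y)\lesssim0,\qquad H(x|M,S,x')\lesssim0.
\label{eq:h1}
\end{equation}
Let $C$ be either $(S,T,x)$ or $(S,T,x')$. In both cases (\ref{eq:h1}) implies $H(X_0|M,C)\lesssim0$, while $H(X_0|C)=(4\nu+g)n$. Lemma~\ref{lem:guess} gives $I(M;\Gamma|X_0)\gtrsim n$. Therefore
\[
nR^*\gtrsim I(M;C)+I(M;X_0|C)+I(M;\Gamma|X_0)\gtrsim I(M;C)+nR^*.
\]
This proves (i), and also
\begin{equation}
I(M;S,T,x)\lesssim0,\qquad I(M;S,T,x')\lesssim0.
\label{eq:h2}
\end{equation}

\emph{Admissibility.}
Let $V\equiv(M,S,T,K,K')$ and let $x''$ be a copy of $x'$ given $V$. Put $J\equiv(M,S,x'')$ and $\Theta\equiv M$. Let $\omega$ be the tile sequence that decoder 3 outputs on input $J$. Since $(V,x'')$ has the distribution of $(V,x')$, this sequence has the distribution required in (ii). For the same reason,
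\[
s(\omega)\approx S,\qquad H(T+K_\omega|J)\lesssim0,\qquad H(T|J)\gtrsim2\nu n,
\]
where the last relation uses (\ref{eq:h2}). Hence
\begin{equation}
H(K_\omega|J)\gtrsim2\nu n.
\label{eq:h3}
\end{equation}

By (\ref{eq:h1}) and (\ref{eq:h2}), $H(x|V,x'')=H(x|V)\gtrsim gn$, and likewise for $x'$. Since $A$ is a function of $(V,x'')$, this gives (\ref{eq:A2}). Condition (\ref{eq:A3}) follows from (\ref{eq:h1}).

Conditioning on $x$ lowers (\ref{eq:h3}) by $o(n)$, and conditioning on $y$ lowers it by at most $\nu n$. Moreover, $K_\omega$ is determined by $\mix{a}{a'}$ and $(\omega,x,y,x',y')$. With (\ref{eq:h1}) we obtain $H(\mix{a}{a'}|J,x,y)\gtrsim\nu n$, which implies (\ref{eq:A4}).

It remains to show that $I(S;M,K)\lesssim0$. We have
\[
H(y'|x',M,K)\leq I(K';x',y'|M,K)\leq I(K';x|M,K)+H(x',y'|M,K,x)\lesssim0.
\]
By Lemma~\ref{lem:marton}, there is $x^*\approx x'$ that is uniform and independent of $V$. Then $H(x^*a'+b'|x^*,M,K)\lesssim0$. The same holds for the complement of $x^*$, which has the same joint distribution with $V$. The two resulting strings, together with $x^*$, determine $K'$. Thus $H(K'|M,K)\lesssim0$.

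Now (\ref{eq:h3}) gives $H(K|M,S)\geq H(K|J)\gtrsim2\nu n$, so $I(S;K|M)\lesssim0$. Together with (\ref{eq:h2}), this proves (\ref{eq:A1}) and hence (ii).
\hfill\IEEEQED

\section{Code Construction}
\label{sec:code}

It suffices to achieve each convex combination $D$ of the points (\ref{eq:points}). Take the fixed wiring and the map $S\mapsto\omega$ from Lemma~\ref{lem:tile}(a). Any terminal that knows $S$ can compute $\omega$. Where $S$ is transmitted, we use an almost lossless code of rate $H_S+o(1)$.

The wiring induces a fixed bijection $\pi$ from head pins to tail pins. For a sequence $v$ indexed by tail pins, write $(\pi v)_h\equiv v_{\pi(h)}$. This map is linear and invertible, and $\pi y=(\pi x)(\pi a)+\pi b$. No cell is defective, so $\pi$ matches active digits with active digits.

In each code below, all tasks are met at all letters unless the transmission of $S$ fails. Every meter repeats the valid tagged value output for the task. The meter distortions then converge to $D$ in probability.

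\subsection{Distributed Source Coding}

Let $z_1\equiv(\omega,\ a^-,\ \pi a+T_a^+,\ \pi b+T_b)$ and $z_2\equiv(\pi x+T_x,\ \pi y+T_y)$. Encoder 1 sends $S$, the inactive digits of $a$, and
\[
T_a+\pi(a^++\dot a^-),\qquad\pi b+T_b,\qquad P_x+\pi^{-1}Q_x,\qquad\Gamma_1(z_1).
\]
Encoder 2 sends $z_2$, $P_a+\pi^{-1}Q_a$, and $\Gamma_2(z_2)$. The rates are $R_1^*$ and $R_2^*$.

The decoder reads the active digits of $\pi a+T_a^+$ from the first displayed string, and its inactive digits from $\pi(a^-)$. So it knows $z_1$ and $z_2$. Using $Y$, it computes
\begin{align*}
p_x&=[P_x+\pi^{-1}Q_x]+\pi^{-1}\bigl([T_x+Q_x]+[\pi x+T_x]\bigr),\\
p_a&=[P_a+\pi^{-1}Q_a]+\pi^{-1}\bigl([T_a+Q_a]+[T_a+\pi(a^++\dot a^-)]\bigr).
\end{align*}
These satisfy (\ref{eq:dsc1}). Equation (\ref{eq:dsc2}) holds because $(a',b',x')=(\pi a,\pi b,\pi x)$.

\subsection{Multiple Description Coding}

Let $z_1\equiv(\omega,\pi a,\pi b)$ and $z_2\equiv(\pi x,\pi y)$, and define $z_3$ by (\ref{eq:mdc}). For $j=1,2$, description $j$ is $(V_j,\Gamma_j(z_j))$. Description 3 is $(S,\bar a,\bar x,\Gamma_3(z_3))$. The rates are $R^*$, and description $j$ determines $z_j$.

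Decoder $\{1,3\}$ finds $x=\pi^{-1}(\bar x+T_x)$ and $T_a=\bar a+\mix{a}{\pi a}$. Decoder $\{2,3\}$ finds $\mix{a}{\pi a}=\bar a+T_a$, which lists every digit of $a$ exactly once. It then finds $b=y+xa$ and $T_x=\bar x+\pi x$.

\subsection{Source Coding with Side Information at Decoders}

The codeword consists of $T+K_\omega$, $\Gamma(\omega)$, and the offsets
\[
o_x\equiv x'+\pi x,\qquad o_a\equiv a'+\pi a,\qquad o_b\equiv b'+\pi b+o_x(\pi a).
\]
Its rate is $R^*$.

Decoder 1 obtains $K_\omega$, which contains the inactive digits of $K$ and the active digits of $K'$. The offsets convert the latter into the active digits of $K$, and then convert $K$ into $K'$. Decoder 2 computes $x'=\pi x+o_x$ and $y'=\pi y+x'o_a+o_b$. Decoder 3 computes $x=\pi^{-1}(x'+o_x)$, computes $\omega$ from $S$, and reads its other outputs from the codeword.

This completes the proof of Theorem~\ref{thm:main}.
\hfill\IEEEQED

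\appendix

\subsection{Two Known Results}

The first lemma follows by applying Marton's transportation inequality to each value of $J$ and then using Jensen's inequality.

\begin{lem}[\cite{M86}]
\label{lem:marton}
Let $U$ be a random string of length $O(n)$ over a finite alphabet, and let $P$ be a product distribution. Suppose that $\EE\,D(P_{U|J}\|P)=o(n)$. Then, on an extension of the probability space, there is $U^*\approx U$ that has distribution $P$ and is independent of $J$.
\end{lem}

\begin{lem}[\cite{FKN02}; see also {\cite[Sec.~2.5]{O14}}]
\label{lem:fkn}
There is an absolute constant $c$ with the following property. Suppose that the squared degree-one Fourier coefficients of $F:\FF^N\to\{-1,1\}$ sum to at least $1-\epsilon$. Then $F$ differs from one of the functions $\pm(-1)^{x_i}$ on at most a fraction $c\epsilon$ of the inputs.
\end{lem}

\subsection{Guessing Uniform Bits}

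\begin{lem}
\label{lem:guess}
Let $U$ be a string of $O(n)$ bits that is uniform given $J_0$. Suppose that $(J_0,J)$ determines a set $\G$ of positions and guesses for the bits at these positions, with $o(n)$ errors on average. Then
\[
I(U;J|J_0)\gtrsim\EE|\G|.
\]
In the \emph{equality case}, where also $I(U;J|J_0)\lesssim\EE|\G|$, let $(J_0,J)$ determine a set $\G'$ disjoint from $\G$ and guesses for its positions. Then these guesses have at least $\EE|\G'|/2-o(n)$ errors on average.
\end{lem}
\begin{IEEEproof}
Let $p_i\equiv\Pr(U_i=1|J_0,J)$, and let $h$ be the binary entropy function. Subadditivity of entropy gives
\[
I(U;J|J_0)\geq\EE\sum_i[1-h(p_i)].
\]
By assumption, $\EE\sum_{i\in\G}\min\{p_i,1-p_i\}=o(n)$. Concavity of $h$ then gives $\EE\sum_{i\in\G}h(p_i)=o(n)$, which proves the first claim.

In the equality case, $\EE\sum_{i\notin\G}[1-h(p_i)]=o(n)$. The inequalities of Pinsker and Cauchy--Schwarz give $\EE\sum_{i\notin\G}|p_i-1/2|=o(n)$, which proves the second claim.
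\end{IEEEproof}

\subsection{Comparing Two Permutations}

\begin{lem}
\label{lem:agree}
Let $x\in\FF^N$ with $N=O(n)$ and $H(x|J)\gtrsim N$. Let $J$ determine bijections $\pi,\hat\pi$ onto the positions of $x$, and bits $o_h$. If $x_{\pi(h)}+x_{\hat\pi(h)}=o_h$ for almost all $h$, then $\pi(h)=\hat\pi(h)$ for almost all $h$.
\end{lem}
\begin{IEEEproof}
The set of exceptional $h$ has entropy $o(n)$. Given this set and $J$, the string $x$ is determined by one bit on each cycle of $\hat\pi\pi^{-1}$. There are at most $N-\frac12|\{h:\pi(h)\neq\hat\pi(h)\}|$ cycles. Comparison with $H(x|J)\gtrsim N$ proves the lemma.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{ANPPPR22}
P.~Agarwal, V.~Narayanan, S.~Pathak, M.~Prabhakaran, V.~M.~Prabhakaran, and M.~A.~Rehan, ``Secure non-interactive reduction and spectral analysis of correlations,'' {\it Proc.\ EUROCRYPT}, 2022.
\bibitem{AMN22}
H.~Amini Khorasgani, H.~K.~Maji, and H.~H.~Nguyen, ``Secure non-interactive simulation: Feasibility and rate,'' {\it Proc.\ EUROCRYPT}, 2022.
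\bibitem{B78}
T.~Berger, ``Multiterminal source coding,'' in {\it The Information Theory Approach to Communications}, Springer, 1978, pp.~171--231.
\bibitem{EEL15}
M.~Effros, S.~El Rouayheb, and M.~Langberg, ``An equivalence between network coding and index coding,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~61, no.~5, 2015.
\bibitem{EC82}
A.~El Gamal and T.~M.~Cover, ``Achievable rates for multiple descriptions,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~28, no.~6, 1982.
\bibitem{FKN02}
E.~Friedgut, G.~Kalai, and A.~Naor, ``Boolean functions whose Fourier transform is concentrated on the first two levels,'' {\it Adv.\ Appl.\ Math.}, vol.~29, no.~3, 2002.
\bibitem{HB85}
C.~Heegard and T.~Berger, ``Rate distortion when side information may be absent,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~31, no.~6, 1985.
\bibitem{JB08}
S.~Jana and R.~Blahut, ``Canonical description for multiterminal source coding,'' {\it Proc.\ IEEE Int.\ Symp.\ Inform.\ Theory}, 2008.
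\bibitem{KATW18}
S.~Kamath, V.~Anantharam, D.~Tse, and C.-C.~Wang, ``The two-unicast problem,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~64, no.~5, 2018.
\bibitem{K87}
J.~K\"orner, ``The concept of single-letterization in information theory,'' in {\it Open Problems in Communication and Computation}, Springer, 1987.
\bibitem{KM79}
J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~25, no.~2, 1979.
\bibitem{L22}
C.~T.~Li, ``The undecidability of conditional affine information inequalities and conditional independence implication with a binary constraint,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~68, 2022.
\bibitem{L23}
C.~T.~Li, ``First-order theory of probabilistic independence and single-letter characterizations of network capacity regions,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~69, 2023.
\bibitem{M86}
K.~Marton, ``A simple proof of the blowing-up lemma,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~32, no.~3, 1986.
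\bibitem{M24}
J.~Muramatsu, ``Distributed source coding, multiple description coding, and source coding with side information at decoders using constrained-random number generators,'' {\tt arXiv:2410.07939}.
\bibitem{O14}
R.~O'Donnell, {\it Analysis of Boolean Functions}, Cambridge University Press, 2014.
\bibitem{SP18}
F.~Shirani and S.~S.~Pradhan, ``An achievable rate-distortion region for multiple descriptions source coding based on coset codes,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~64, no.~5, 2018.
\bibitem{SW73}
D.~Slepian and J.~K.~Wolf, ``Noiseless coding of correlated information sources,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~19, no.~4, 1973.
\bibitem{TCG11}
R.~Timo, T.~Chan, and A.~Grant, ``Rate distortion with side information at many decoders,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~57, no.~8, 2011.
\bibitem{T78}
S.-Y.~Tung, {\it Multiterminal Source Coding}, Ph.D. thesis, Cornell University, 1978.
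\bibitem{W61}
H.~Wang, ``Proving theorems by pattern recognition II,'' {\it Bell Syst.\ Tech.\ J.}, vol.~40, no.~1, 1961.
\bibitem{W96}
A.~J.~Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' {\it J.\ Amer.\ Math.\ Soc.}, vol.~9, no.~4, 1996.
\bibitem{WZ76}
A.~D.~Wyner and J.~Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~22, no.~1, 1976.
\bibitem{Y25}
G.~Yashfe, ``On the recognition problem for limits of entropy functions,'' {\tt arXiv:2509.06302}.
\bibitem{ZB87}
Z.~Zhang and T.~Berger, ``New results in binary multiple descriptions,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~33, no.~4, 1987.
\bibitem{LOW26}
``Rate region of two-terminal source coding at low distortions,'' {\tt arXiv:2612.09050}.
\bibitem{ZB26}
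``On the tightness of the Zhang--Berger region for two-description coding,'' {\tt arXiv:2612.16425}.
\bibitem{GAUSS27}
``The uncomputability of Gaussian network capacity,'' {\tt arXiv:2612.51166}.
\end{thebibliography}
\end{document}
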